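# Divergence of Adam under Every Data Order and Convergence with Half of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the batch sizes $b$ at which Adam, with fixed moment parameters, converges on all smooth finite sums of $N$ lower bounded losses. They are $b=N$ and $b=N/2$, and no others. For every other batch size, Adam fails to find the center of a simplex, whatever the initial point and whatever the sequence of batches. No shuffling or adaptive selection of the data removes this failure. For $b=N/2$ the gradient tends to zero almost surely, also for non-convex losses with unbounded gradients, and we obtain a rate that does not deteriorate as the stabilizer $\epsilon$ tends to zero. If the samples in independent batches may be reweighted, there is a sharp threshold. Every $b\ge N/2$ admits weights that make Adam converge, while every bounded unbiased scheme that reads fewer than $N/2$ samples per step fails on almost every data set. Wang and Klabjan asked whether a batch size threshold exists and concluded that only the full batch is safe. Our results correct this conclusion and settle the question.

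## 1 Introduction

Consider the minimization of $F(w)=\frac1N\sum_{n=1}^N f_n(w)$ over $\mathbb R^d$. A batch $\mathcal B\subseteq\{1,\dots,N\}$ of size $b$ has the loss $F^{\mathcal B}=\frac1b\sum_{n\in\mathcal B}f_n$. We study Adam (Kingma & Ba, 2015) in the form used by Wang & Klabjan (2022), which is Algorithm 1. Ordinary mini-batch training takes $g_t=\nabla F^{\mathcal B_t}(w_t)$.

> **Algorithm 1: Adam** (operations are coordinate-wise)
>
> Start from $w_1$ and $m_0=v_0=0$. For $t=1,2,\dots$, obtain a gradient estimate $g_t$ at $w_t$ and set
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$u_t=m_t/\sqrt{v_t+\epsilon},\qquad w_{t+1}=w_t-\alpha_tu_t .$$

The following conditions are in force throughout. They cover the usual choices $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$, as well as RMSProp.

**Assumption 1.1.** **(1)** $\epsilon>0$, $\beta_1\ge0$ and $\max\{\beta_1^2,1/2\}<\beta_2<1$. **(2)** The learning rates are deterministic, positive and non-increasing, and $A_T:=\sum_{t=1}^T\alpha_t\to\infty$.

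Adam converges with full gradients and can fail with small batches. Wang & Klabjan (2022) asked whether some batch size below $N$ guarantees convergence. They built counterexamples for fixed $b$ and large $N$, and for $b=N-1$. From these they concluded that every $b<N$ has a counterexample and that the variance of the gradient is responsible. Their examples do not address the intermediate batch sizes. They also use independent uniform sampling, so a better order or weighting of the data might still repair Adam.

We resolve these points, with four contributions.

1. For each $b\notin\{N/2,N\}$, we give a quadratic problem with identity Hessian on which Adam fails along **every** sequence of batches. The statement is deterministic, so it includes batches chosen with full knowledge of the problem and of Adam's state.
2. We give convex problems on which the loss tends to infinity along every sequence of batches. If $b/N$ is close to $0$ or $1$, the loss can even increase at every step, for any positive learning rates.
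3. We prove convergence for $b=N/2$, under both independent sampling and reshuffling. The variance at this batch size is $N-1$ times the variance at $b=N-1$, so the size of the variance does not decide convergence.
4. We show that $\lceil N/2\rceil$ is the smallest number of samples per step with which independent, bounded, unbiased weights can make Adam converge on all problems.

The divergence proof follows the sum of the coordinates of the iterate. An inequality for exponential moving averages shows that this sum drifts in a fixed direction near the minimizer, however the batches are ordered. The convergence proof pairs each half of the data with its complement. The two halves have opposite gradient errors, and this gives the expected update the correct sign in each coordinate.

Section 2 discusses related work, and Section 3 presents the divergent examples. Section 4 treats weighted batches, and Section 5 states the convergence theorem and the classification. The proofs are in the appendix.

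## 2 Literature Review

**Convergence of Adam:** Reddi et al. (2018) gave the first counterexamples, based on gradients that are rare and large. Heilman & Mohanty (2026) gave further examples for a periodic order and for independent gradients. Zhang et al. (2022) proved divergence to infinity for a region of $(\beta_1,\beta_2)$, and convergence to a neighborhood of the critical points when $\beta_2$ is large. These negative results, like those of Wang & Klabjan (2022), concern a prescribed order or sampling law. Ours hold for all orders at once.

De et al. (2018) and Shi et al. (2021) analyzed the full batch. The stochastic bounds of Zaheer et al. (2018) and Défossez et al. (2022) retain an error term when $b$ and $\beta_2$ are fixed. Wang & Klabjan (2022) removed that term by means of full gradients at snapshots.

**Symmetric noise:** Dereich & Jentzen (2024) described Adam through its mean update at a frozen iterate, a device that we also use. The work closest to ours is Dereich et al. (2025). For a quadratic loss with independent two-valued data, they proved that Adam converges to the minimizer for all batch sizes exactly when the data are symmetric. Combined with the single-outlier construction of Wang and Klabjan, their argument already gives non-convergence for independent uniform batches with $b\notin\{N/2,N\}$. We do not claim that special case as new.

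Symmetric noise is also known to help sign-based and clipped methods (Bernstein et al., 2019; Chen et al., 2020; Jakovetić et al., 2023). In our setting the symmetry is created by the sampler, so the data need not be symmetric. Pairing a half-sample with its complement is a classical idea in statistics (McCarthy, 1969).

**Data order:** A carefully chosen order can accelerate SGD (Lu et al., 2022), which suggests trying the same remedy for Adam. The positivity inequality with which we exclude this is of the Zames–Falb type from control theory (Zames & Falb, 1968; see Lessard et al., 2016, for its use in optimization). The common drift of the coordinates in our example resembles the shift of output embeddings studied by Stollenwerk & Stollenwerk (2025) and Kar (2026).

## 3 Divergent Examples for Every Data Order

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $\mathbf 1$ be the all-ones vector, and put $p=b/N$. For $\lambda>0$, the **Simplex Problem** SP($\lambda$) has the losses
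$$f_n(w)=\tfrac12\|w-\lambda e_n\|_2^2,\qquad n=1,\dots,N .$$
Its minimizer is the center $w^*=\lambda\mathbf 1/N$.

**Theorem 3.1.** *Let $b\notin\{N/2,N\}$. Let $\lambda>0$ be arbitrary if $\beta_1\le\beta_2$, and sufficiently small otherwise. There is an $\eta>0$, depending only on $N,b,\lambda,\beta_1,\beta_2,\epsilon$, such that Adam on SP($\lambda$) satisfies*
$$\liminf_{T\to\infty}\frac1{A_T}\sum_{t=1}^T\alpha_t\|w_t-w^*\|_1\ge\eta\tag{1}$$
*for every initial point and every sequence of batches of size $b$. If $\beta_1\le\beta_2$ and $\lambda\ge b\sqrt\epsilon$, one can take $\eta=C_\beta\,\lambda\,|1-2p|\,p(1-p)^2$, where $C_\beta>0$ depends only on $\beta_1,\beta_2$.*

In particular, $w_t\not\to w^*$. Note that the single problem SP(1) serves for all $b\notin\{N/2,N\}$, all $\beta_1\le\beta_2$ and all $\epsilon$. The same gradient noise can also push the iterates to infinity.

**Theorem 3.2.** *Let $b\notin\{N/2,N\}$ and $\beta_1\le\beta_2$. Let $F:\mathbb R^N\to\mathbb R$ be any differentiable function with bounded gradient, and write it as the average of*
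$$f_n(w)=F(w)-\lambda\,(e_n-\mathbf 1/N)^\top w .\tag{2}$$
*If $\lambda$ is large enough, then $\liminf_T\|w_{T+1}\|_1/A_T>0$ for every initial point and every sequence of batches of size $b$.*

For $F(w)=\sqrt{1+\|w\|_2^2}$, all losses are smooth and convex, and $F(w_t)\to\infty$. When the batch or its complement is a small fraction of the data, we can also drop the conditions on the learning rates.

**Theorem 3.3.** *There is a $p_0>0$, depending only on $\beta_1,\beta_2$, with the following property. If $0<\min\{p,1-p\}\le p_0$, there are smooth convex losses with a nonnegative average $F$ such that $F(w_{t+1})>F(w_t)$ for all $t$. This holds for every initial point, every sequence of batches of size $b$, and arbitrary positive learning rates.*

Thus, for $b=1$ or $b=N-1$ and large $N$, no combination of data ordering and scalar step size selection makes Adam converge on all problems.

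## 4 Motivation

The case $b=N/2$ is missing from Section 3 for a reason. A half $\mathcal B$ and its complement satisfy
$$\nabla F^{\mathcal B}(w)-\nabla F(w)=-\big(\nabla F^{\mathcal B^c}(w)-\nabla F(w)\big).$$
The error of a uniformly chosen half is therefore symmetric, for all losses and at all points.

One may hope to get the same effect from fewer samples by weighting them. A **weighting scheme** is a bounded random vector $c\in\mathbb R^N$ with $\mathbb Ec=\mathbf 1/N$. Adam receives
$$g_t=\mathcal G(w_t;c_t),\qquad \mathcal G(w;c)=\sum_{n=1}^Nc_n\nabla f_n(w),$$
where $c_1,c_2,\dots$ are independent copies of $c$. The definition includes fixed importance sampling, stratified sampling, random batch sizes and negative weights. Below half of the data, none of these succeeds.

**Theorem 4.1.** *Suppose that a weighting scheme almost surely has fewer than $N/2$ nonzero entries. For Lebesgue-almost every $\theta\in\mathbb R^N$, there is an $\eta>0$ such that Adam on the one-dimensional losses $f_n(w)=\frac12(w-\theta_n)^2$ satisfies (1) almost surely, from every initial point.*

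The proof shows that such a scheme cannot produce symmetric errors for all data. The next section gives a scheme that does so for every $b\ge N/2$.

## 5 Adam with Mirrored Batches

For each omitted sample, we count one other sample twice.

> **Algorithm 2: Adam with mirrored batches**, $N/2\le b\le N$
>
> To draw a weight vector $c$, choose uniformly two disjoint sets of $N-b$ indices each. Give weight $0$ to the first set, $2/N$ to the second, and $1/N$ to the remaining indices. Run Algorithm 1 with $g_t=\mathcal G(w_t;c_t)$, using one of two options.
>
> **(A)** Draw $c_t$ independently at every step.
>
> **(B)** For $b=N/2$, draw $c_t$ independently at odd $t$ and set $c_{t+1}=2\cdot\mathbf 1/N-c_t$.

For $b=N/2$, Algorithm 2 is ordinary mini-batch Adam. Option (A) is then independent uniform sampling, and Option (B) is random reshuffling. For $b=N$ it is full-batch Adam. For $b=N-1$ it omits one sample and doubles another.

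**Assumption 5.1.** **(1)** Every $\nabla f_n$ is $L$-Lipschitz, and $F_{\inf}:=\inf F>-\infty$. **(2)** There are $\sigma,\nu\ge0$ such that, for all $w$,
$$\frac1N\sum_{n=1}^N\|\nabla f_n(w)-\nabla F(w)\|_2^2\le\sigma^2+\nu\,(F(w)-F_{\inf}).$$

Item (2) is automatic for lower bounded smooth losses, because $\|\nabla f_n\|_2^2\le2L(f_n-\inf f_n)$. It also holds for the losses in (2). We assume neither convexity nor bounded gradients.

**Theorem 5.2.** *Let Assumption 5.1 hold, and put $M=F(w_1)-F_{\inf}+Ld^{3/2}\sum_{t=1}^T\alpha_t^2$. For $T\ge2$, Algorithm 2 with either option satisfies*
$$\min_{1\le t\le T}\big(\mathbb E\|\nabla F(w_t)\|_2\big)^2\le\frac{C\,M\sqrt{\epsilon+\sigma^2+(L+\nu)M}}{\sum_{t=2}^T\alpha_t},$$
*where $C$ depends only on $\beta_1,\beta_2$. If $\sum_t\alpha_t^2<\infty$, then $\nabla F(w_t)\to0$ almost surely.*

The constant learning rate $\alpha/\sqrt T$ gives $\min_t\mathbb E\|\nabla F(w_t)\|_2=\mathcal O(T^{-1/4})$. The bound has no error floor and no negative power of $\epsilon$, although $\beta_1$, $\beta_2$ and $b$ are fixed. We can now state the classification.

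**Corollary 5.3.** *Let $\sum_t\alpha_t^2<\infty$ and $1\le b\le N$. The following are equivalent for ordinary mini-batch Adam.*

1. *$b=N/2$ or $b=N$.*
2. *With independent uniform batches, $\nabla F(w_t)\to0$ almost surely on every problem satisfying Assumption 5.1, from every initial point.*
3. *For every $\lambda>0$, some initial point and some sequence of batches give $w_t\to w^*$ on SP($\lambda$).*

*If $b$ divides $N$, independent sampling in Item 2 may be replaced by random reshuffling. Moreover, a weighting scheme with at most $b$ nonzero entries and the guarantee of Item 2 exists if and only if $b\ge N/2$.*

Theorem 5.2 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ holds because SP($\lambda$) satisfies Assumption 5.1, and Theorem 3.1 gives $3\Rightarrow1$. The last assertion combines Theorems 4.1 and 5.2.

Half of the data is too large a batch for most applications, so the practical conclusion is mainly negative. At ordinary batch sizes, neither ordering nor independent reweighting makes Adam exact. Estimators that carry information between steps, such as the snapshot estimator of Wang & Klabjan (2022), lie outside these lower bounds.

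## Appendix A: Proofs

### A.1 Technical Lemmas

For $k\ge0$, put $r_k=(1-\beta_1)\beta_1^k$ and $a_k=(1-\beta_2)\beta_2^k$. Since $\beta_1^2<\beta_2$, the constant $\Gamma=(\sum_kr_k^2/a_k)^{1/2}$ is finite. For a bounded real sequence $x=(x_0,x_1,\dots)$, define
$$\|x\|_a^2=\sum_ka_kx_k^2,\qquad D(x)=\sqrt{\epsilon+\|x\|_a^2},\qquad U(x)=\frac{\sum_kr_kx_k}{D(x)} .$$
Then $u_{t,i}=U(g_{t,i},\dots,g_{1,i},0,\dots)$. The first lemma is a variant of Lemma 3.1 of Dereich & Jentzen (2024).

**Lemma A.1.** *We have $|U(x)|\le\Gamma$ and $|U(x)-U(x')|\le2\Gamma\|x-x'\|_a/D(x')$.*

**Proof:** The Cauchy–Schwarz inequality gives $|\sum_kr_kx_k|\le\Gamma\|x\|_a$, which proves the first claim. The second follows from $|D(x)-D(x')|\le\|x-x'\|_a$ and
$$U(x)-U(x')=\frac{\sum_kr_k(x_k-x_k')+U(x)\,(D(x')-D(x))}{D(x')}.\qquad\square$$

For real sequences, write $X_t\succeq Y_t$ if $X_t-Y_t\ge P_t-P_{t-1}$ for all $t\ge1$ and some bounded sequence $P_t$. Since $\alpha_t$ is non-increasing, summation by parts then gives
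$$\sum_{t=1}^T\alpha_t(X_t-Y_t)\ge-2\alpha_1\sup_t|P_t|.\tag{3}$$

**Lemma A.2.** *Let $y_t$ be any sequence in a compact interval $I$ containing $0$. Let $x_0=z_0=0$ and*
$$x_t=\beta_1x_{t-1}+(1-\beta_1)y_t,\qquad z_t=\beta_2z_{t-1}+(1-\beta_2)y_t .$$

*(i) We have $x_tz_t\succeq\rho\,y_t^2$, where $\rho=\frac{(1-\beta_1)(1-\beta_2)}{(1+\beta_1)(1+\beta_2)}$.*

*(ii) If $\beta_1\le\beta_2$, and $h$ is continuous and non-decreasing on $I$ with $h(0)=0$, then $x_th(z_t)\succeq0$.*

**Proof:** Both averages stay in $I$.

(i) Substituting $y_t=(z_t-\beta_2z_{t-1})/(1-\beta_2)$ gives
$$y_tz_t-\frac{1-\beta_2}{1+\beta_2}y_t^2=\frac{\beta_2(z_t+z_{t-1})^2}{2(1+\beta_2)}+\frac{\beta_2(z_t^2-z_{t-1}^2)}{2(1-\beta_2)}\succeq0 .$$
The same relation holds for $x_t$ and $\beta_1$. Consequently,
$$\begin{aligned}(1-\beta_1\beta_2)x_tz_t&\succeq x_tz_t-\beta_1\beta_2x_{t-1}z_{t-1}\\&=(1-\beta_1)y_tz_t+(1-\beta_2)y_tx_t-(1-\beta_1)(1-\beta_2)y_t^2\\&\succeq(1-\beta_1)(1-\beta_2)\Big(\frac1{1+\beta_1}+\frac1{1+\beta_2}-1\Big)y_t^2\\&=(1-\beta_1\beta_2)\rho\,y_t^2 .\end{aligned}$$

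(ii) Set $z_t=0$ for $t\le0$. The same substitution gives
$$x_t=z_t+\sum_{k\ge1}d_k(z_t-z_{t-k}),\qquad d_k=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\beta_1^{k-1}\ge0 .$$
The function $\Psi(z)=\int_0^zh$ is convex, and $zh(z)\ge0$. Hence
$$x_th(z_t)\ge\sum_{k\ge1}d_k\big(\Psi(z_t)-\Psi(z_{t-k})\big)=P_t-P_{t-1},$$
where $P_t=\sum_{k\ge1}d_k\sum_{j=0}^{k-1}\Psi(z_{t-j})$. This sequence is bounded because $\sum_kkd_k<\infty$. $\square$

The next lemma turns a drift at the minimizer into an error bound for the actual iterates.

**Lemma A.3.** *Let $\bar u_t$ be the Adam updates computed from a reference sequence $\bar g_t$, and suppose that all their denominators are at least $D_0>0$. Suppose that $\|g_t-\bar g_t\|_1\le K\|w_t-w^*\|_1$, and that for some $\varsigma\in\{-1,1\}$,*
$$\liminf_{T\to\infty}\frac1{A_T}\sum_{t=1}^T\alpha_t\,\varsigma\mathbf 1^\top\bar u_t\ge\gamma>0 .\tag{4}$$
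*Then (1) holds with $\eta=\gamma D_0\sqrt{1-\beta_2}/(4\Gamma K)$.*

**Proof:** Put $\delta_t=\|w_t-w^*\|_1$ and $S_T=\sum_{t\le T}\alpha_t\delta_t$. Lemma A.1 gives
$$\|u_t-\bar u_t\|_1\le\frac{2\Gamma K}{D_0}\sum_{k=0}^{t-1}\sqrt{a_k}\,\delta_{t-k}.$$
We have $\alpha_t\le\alpha_{t-k}$, $\sum_k\sqrt{a_k}\le2/\sqrt{1-\beta_2}$ and $\sum_{t\le T}\alpha_tu_t=w_1-w_{T+1}$. Therefore
$$\sum_{t=1}^T\alpha_t\,\varsigma\mathbf 1^\top\bar u_t\le\delta_1+\delta_{T+1}+\frac{4\Gamma K}{D_0\sqrt{1-\beta_2}}\,S_T .\tag{5}$$
Squaring $\delta_{t+1}\le\delta_t+d\Gamma\alpha_t$ and summing yields
$$\delta_{T+1}^2\le\delta_1^2+2d\Gamma S_T+d^2\Gamma^2\alpha_1A_T .$$
So $\delta_{T+1}=o(A_T)$ along every subsequence on which $S_T/A_T$ is bounded. Dividing (5) by $A_T$ proves the claim. $\square$

**Lemma A.4.** *Let $\mu,\xi\in\mathbb R$ and $Z,a>0$. Let $\chi$ be a uniform random sign, and put $g=\mu+\chi\xi$ and $g'=\mu-\chi\xi$. With $W=Z+a(1+\beta_2)(\mu^2+\xi^2)$, we have*
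$$\text{(i)}\quad\mathbb E\frac{\mu g}{\sqrt{Z+ag^2}}\ge\frac{\mu^2Z}{\big(Z+a(|\mu|+|\xi|)^2\big)^{3/2}},$$
$$\text{(ii)}\quad\mathbb E\frac{\mu(g+\beta_1g')}{\sqrt{Z+ag^2+a\beta_2g'^2}}\ge\frac{\mu^2}{3\sqrt W}.$$

**Proof:** By symmetry we may take $\mu,\xi\ge0$.

(i) The function $\phi(x)=x/\sqrt{Z+ax^2}$ is odd, and $\phi'(x)=Z/(Z+ax^2)^{3/2}$. The left side equals $\frac\mu2\big(\phi(\xi+\mu)-\phi(\xi-\mu)\big)$, so the mean value theorem gives the claim.

(ii) The numerator is $(1+\beta_1)\mu^2+\chi(1-\beta_1)\mu\xi$. The squared denominator is $W(1+\chi\omega)$, where $\omega=2a(1-\beta_2)\mu\xi/W$. Since $(1-\beta_2)/(1+\beta_2)\le1/3$, we have $\omega\le1/3$ and $\mu\xi\omega\le2\mu^2/3$. Moreover,
$$\mathbb E(1+\chi\omega)^{-1/2}\ge1,\qquad\big|\mathbb E[\chi(1+\chi\omega)^{-1/2}]\big|\le\tfrac\omega2(1-\omega)^{-3/2}\le\omega .$$
The left side is thus at least $(\mu^2-\mu\xi\omega)/\sqrt W\ge\mu^2/(3\sqrt W)$. $\square$

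### A.2 Proof of Theorem 3.1

Fix any sequence of batches. Put $\tau=\lambda/b$, $\varsigma=\operatorname{sign}(1-2p)$ and $y_{t,n}=\mathbb I\{n\in\mathcal B_t\}-p$. Then
$$g_t=w_t-w^*-\tau y_t .$$
Every batch of size $b$ satisfies
$$\sum_ny_{t,n}=0,\qquad\sum_ny_{t,n}^2=Np(1-p),\qquad y_{t,n}^2=p(1-p)+(1-2p)y_{t,n}.\tag{6}$$

Take $\bar g_t=-\tau y_t$ as the reference sequence. Define $x_t,z_t\in\mathbb R^N$ coordinate-wise as in Lemma A.2, with $I=[-p,1-p]$. By (6), the reference moments are
$$\bar m_{t,n}=-\tau x_{t,n},\qquad\bar v_{t,n}=\tau^2\big((1-\beta_2^t)p(1-p)+(1-2p)z_{t,n}\big).$$
Since $|y_{t,n}|\ge p(1-p)$, all reference denominators are at least
$$D_0=\tau p(1-p)\sqrt{1-\beta_2}.\tag{7}$$

On $I$, define
$$\psi(z)=\frac{\tau}{\sqrt{\epsilon+\tau^2\big(p(1-p)+(1-2p)z\big)}},\qquad h(z)=\varsigma\big(\psi(0)-\psi(z)\big).$$
Then $\bar u_{t,n}=-x_{t,n}\psi(z_{t,n})+\mathcal O(\beta_2^t)$. The first identity in (6) gives $\sum_nx_{t,n}=0$, and so
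$$\varsigma\mathbf 1^\top\bar u_t=\sum_nx_{t,n}h(z_{t,n})+\mathcal O(\beta_2^t).\tag{8}$$

***The case $\beta_1\le\beta_2$:*** On $I$, the quantity $p(1-p)+(1-2p)z$ lies between $p^2$ and $(1-p)^2$. Hence
$$h'(z)\ge\kappa:=\frac{\tau^3|1-2p|}{2(\epsilon+\tau^2)^{3/2}}>0 .$$
Apply Lemma A.2(ii) to $h(z)-\kappa z$, and Lemma A.2(i) to the linear part. This gives
$$\sum_nx_{t,n}h(z_{t,n})\succeq\kappa\rho\sum_ny_{t,n}^2=\kappa\rho Np(1-p).$$
By (3) and (8), condition (4) holds with $\gamma=\kappa\rho Np(1-p)$. Lemma A.3 with $K=1$ proves (1).

If $\tau\ge\sqrt\epsilon$, then $\kappa\ge|1-2p|/6$. This yields the stated $\eta$ with $C_\beta=\rho(1-\beta_2)/(24\Gamma)$.

***The case $\beta_1>\beta_2$:*** As $\tau\to0$, we have $h(z)=\kappa_0z+\mathcal O(\tau^5)$ uniformly on $I$, where $\kappa_0=\tau^3|1-2p|/(2\epsilon^{3/2})$. Since $|x_{t,n}|\le1$, Lemma A.2(i), (3) and (8) give (4) with
$$\gamma=\kappa_0\rho Np(1-p)-\mathcal O(N\tau^5).$$
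The remainder does not depend on the batches, and $\gamma>0$ for small $\tau$. Lemma A.3 finishes the proof. $\square$

### A.3 Proofs of Theorem 3.2 and Theorem 3.3

For the losses in (2), we have $g_t=\nabla F(w_t)-\tau y_t$. Keep the reference sequence of Section A.2, and let $G=\sup_w\|\nabla F(w)\|_\infty$. By Lemma A.1 and (7),
$$\|u_t-\bar u_t\|_\infty\le2\Gamma G/D_0 .\tag{9}$$
The right side tends to zero as $\lambda\to\infty$. It does not depend on the batches or the learning rates.

**Proof of Theorem 3.2:** For every $\tau\ge\sqrt\epsilon$, Section A.2 gives (4) with $\gamma=\rho N|1-2p|p(1-p)/6$. Choose $\lambda$ so large that the bound in (9) is also at most $\gamma/(2N)$. Then
$$\liminf_{T\to\infty}\frac{\varsigma\mathbf 1^\top(w_1-w_{T+1})}{A_T}\ge\frac\gamma2.\qquad\square$$

**Proof of Theorem 3.3:** Use (2) with $F(w)=\log(1+\exp(-\varsigma\mathbf 1^\top w))$. This function is strictly decreasing in $\varsigma\mathbf 1^\top w$, so it suffices to prove $\varsigma\mathbf 1^\top u_t>0$ for all $t$. By (9), this holds for large $\lambda$ once we show
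$$\varsigma\mathbf 1^\top\bar u_t\ge N(1-\beta_1)/8 .\tag{10}$$
Replacing every batch by its complement reverses the signs of $y_t$, $\bar u_t$ and $\varsigma$. We may therefore assume $p<1/2$. We also take $\tau p\ge\sqrt\epsilon$.

Let $k_0=\lceil2\log(1/p)/(1-\beta_2)\rceil$, so that $\beta_2^{k_0}\le p^2$. For small $p$,
$$\beta_1^{k_0}\le(\beta_1/\sqrt{\beta_2})^{k_0}\,p\le(1-\beta_1)p/2 .$$
If $n$ belongs to none of the last $\min\{k_0,t\}$ batches, then
$$\bar m_{t,n}\ge\tau\big((1-\beta_1)p-\beta_1^{k_0}\big)\ge\tfrac12(1-\beta_1)\tau p,\qquad\epsilon+\bar v_{t,n}\le3\tau^2p^2 .$$
Such a coordinate has $\bar u_{t,n}\ge(1-\beta_1)/4$. There are at most $k_0pN$ other coordinates, and each has $|\bar u_{t,n}|\le\Gamma$. Since $k_0p\to0$ as $p\to0$, inequality (10) holds for all $p\le p_0(\beta_1,\beta_2)$. $\square$

### A.4 Proof of Theorem 4.1

Let $c^\circ=c-(\mathbf 1^\top c/N)\mathbf 1$. More than half of the entries of $c$ vanish, so
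$$c=c^\circ-\operatorname{median}(c^\circ)\,\mathbf 1 .$$
Thus $c$ is an odd function of $c^\circ$. If $c^\circ$ and $-c^\circ$ had the same law, we would have $\mathbb Ec=0$, contrary to $\mathbb Ec=\mathbf 1/N$.

A law with bounded support is determined by its moments. Hence there is a smallest $j$ for which the polynomial $\theta\mapsto\mathbb E(\theta^\top c^\circ)^{2j+1}$ is not identically zero. Its zeros form a null set. Fix $\theta$ outside this set, and let $\xi_0,\xi_1,\dots$ be independent copies of $-\theta^\top c^\circ$. Put
$$m=\sum_kr_k\xi_k,\qquad v=\sum_ka_k\xi_k^2,\qquad\Phi(\zeta)=\mathbb E\big[m(\zeta+v)^{-1/2}\big].$$
The function $\Phi$ is holomorphic for $\operatorname{Re}\zeta>0$. For large real $\zeta$,
$$\Phi(\zeta)=\sum_{l\ge0}\binom{-1/2}{l}\zeta^{-l-1/2}\,\mathbb E[mv^l].$$
Each monomial in $mv^l$ contains exactly one variable with an odd exponent, and this exponent is at most $2l+1$. Therefore $\mathbb E[mv^l]=0$ for $l<j$, while
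$$\mathbb E[mv^j]=\mathbb E[\xi_0^{2j+1}]\sum_kr_ka_k^j\ne0 .$$
So $\Phi$ has at most countably many zeros.

The continuous function $H(\theta)=\mathbb E\,U(\xi_0,\xi_1,\dots)$ satisfies $H(\lambda\theta)=\Phi(\epsilon/\lambda^2)$ for $\lambda>0$. By Fubini's theorem in polar coordinates, $H(\theta)\ne0$ for almost every $\theta$.

Fix such a $\theta$. The minimizer $w^*$ is the mean of the $\theta_n$, and
$$g_t=(\mathbf 1^\top c_t)(w_t-w^*)+\bar g_t,\qquad\bar g_t=-\theta^\top c_t^\circ .$$
Extend the independent sequence $\bar g_t$ to all integer times. By Lemma A.1, $\bar u_t$ differs by $\mathcal O(\beta_2^{t/2})$ from the stationary ergodic sequence $U(\bar g_t,\bar g_{t-1},\dots)$. The ergodic theorem gives $\sum_{t\le T}(\bar u_t-H(\theta))=o(T)$ almost surely. Summation by parts then gives $\sum_{t\le T}\alpha_t(\bar u_t-H(\theta))=o(A_T)$.

Lemma A.3 now applies with $\gamma=|H(\theta)|$, $D_0=\sqrt\epsilon$ and $K=\operatorname{ess\,sup}|\mathbf 1^\top c|$. $\square$

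### A.5 Proof of Theorem 5.2

In this section, $C$ denotes constants that depend only on $\beta_1,\beta_2$. We use three properties of Algorithm 2.

- The weights are nonnegative and sum to one, so $\mathcal G(\cdot\,;c)$ is $L$-Lipschitz.
- For fixed $w$, the error $\mathcal G(w;c)-\nabla F(w)$ is symmetric, because exchanging the two chosen sets reverses its sign.
- Under either option, the pairs $(c_s,c_{s+1})$ with $s$ odd are independent.

For odd $s$, let $\mathbb E_s$ be the expectation given $c_1,\dots,c_{s-1}$, and define
$$R_{s,i}=\sqrt{\epsilon+v_{s-1,i}+\mathbb E_sg_{s,i}^2},\qquad Q_s=\sum_{i=1}^d\frac{(\nabla_iF(w_s))^2}{R_{s,i}} .$$

**Lemma A.5.** *For every odd $t_0\le T$,*
$$\begin{aligned}\mathbb E_{t_0}F(w_{T+1})\le F(w_{t_0})&-\frac{1-\beta_1}{120}\sum_{\substack{t_0\le s<T\\ s\text{ odd}}}\alpha_{s+1}\mathbb E_{t_0}Q_s\\&+C\alpha_{t_0}\|\nabla F(w_{t_0})\|_1+CLd^{3/2}\sum_{t=t_0}^T\alpha_t^2 .\end{aligned}$$

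**Proof:** Fix $t\ge t_0$ and a coordinate $i$, which we drop from the notation. Write $\mu_j=\nabla_iF(w_j)$ and $D=\sqrt{\epsilon+v_t}$. For $t_0\le s\le t$, let
$$\Delta_s=L\Gamma\sqrt d\sum_{j=s}^{t-1}\alpha_j .$$
By Lemma A.1, both $\nabla_iF$ and $\mathcal G_i(\cdot\,;c)$ change by at most $\Delta_s$ between $w_s$ and any $w_j$ with $s\le j\le t$.

Put $q=\max\{2^{-1/2},\beta_1/\sqrt{\beta_2}\}<1$ and
$$\Lambda=q^{t-t_0}|\mu_{t_0}|+L\sqrt d\sum_{j=t_0}^{t-1}q^{t-j}\alpha_j .$$
Then
$$r_k/\sqrt{a_k}\le Cq^k,\qquad\sum_{s=t_0}^tq^{t-s}\Delta_s\le C\Lambda .\tag{11}$$

For each odd $s\in[t_0,t]$, we freeze the iterate at $w_s$ and define
$$g_j^{(s)}=\mathcal G_i(w_s;c_j),\qquad\big(D^{(s)}\big)^2=\epsilon+\beta_2^{t-s+1}v_{s-1}+\sum_{j=s}^ta_{t-j}\big(g_j^{(s)}\big)^2 .$$
Let $s=s(j)$ be the largest odd integer not exceeding $j$. We split $\mu_tu_t=T_1+T_2+T_3$, where
$$T_1=\sum_{j=t_0}^tr_{t-j}\frac{\mu_sg_j^{(s)}}{D^{(s)}},\qquad T_2=\sum_{j=t_0}^tr_{t-j}\Big(\frac{\mu_tg_j}{D}-\frac{\mu_sg_j^{(s)}}{D^{(s)}}\Big),\qquad T_3=\sum_{j=1}^{t_0-1}r_{t-j}\frac{\mu_tg_j}{D}.$$

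***Bounding $T_1$:*** Consider the one or two terms that belong to a given odd $s$. Condition on $c_1,\dots,c_{s-1}$, and write $g_j^{(s)}=\mu_s+\xi_j$.

Under Option (A), the $\xi_j$ are independent, identically distributed and symmetric. Conditioning on $|\xi_j|$ and on the other errors, Lemma A.4(i) shows that each term has nonnegative expectation.

If $t=s+1$, we can say more about the term $j=t$. Here $a=a_0$ and $Z=\epsilon+\beta_2^2v_{s-1}+a_1g_s^2$. With probability at least $1/4$, we have $|\xi_s|\ge|\xi_t|$ and $\mu_s\xi_s\ge0$. Since $a_0\le2a_1$, this event implies $a_0(|\mu_s|+|\xi_t|)^2\le2Z$. Markov's inequality gives $Z\le8R_s^2$ with probability at least $7/8$. Both events hold with probability at least $1/8$, so this term has expectation at least
$$\frac18\cdot\frac{r_0\mu_s^2}{3^{3/2}\sqrt8\,R_s}\ge\frac{r_0\mu_s^2}{120R_s}.$$

Under Option (B), the case $s=t$ is again covered by Lemma A.4(i). If $s<t$, then $\xi_{s+1}=-\xi_s$. Conditioning on $|\xi_s|$ and on the later pairs, Lemma A.4(ii) with $a=a_{t-s-1}$ shows that the two terms together have nonnegative expectation. If $t=s+1$, then $\mathbb E_sW\le R_s^2$, and Jensen's inequality gives the lower bound $r_0\mu_s^2/(3R_s)$.

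Under both options, therefore, $\mathbb E_{t_0}T_1\ge0$ for all $t$, and
$$\mathbb E_{t_0}T_1\ge\frac{1-\beta_1}{120}\,\mathbb E_{t_0}\frac{\mu_{t-1}^2}{R_{t-1}}\qquad\text{for even }t.$$

***Bounding $T_2$:*** Both $|g_j|/D$ and $|g_j^{(s)}|/D^{(s)}$ are at most $a_{t-j}^{-1/2}$. Also, $|g_j-g_j^{(s)}|\le\Delta_s$ and $|D-D^{(s)}|\le\Delta_s$. It follows that
$$\Big|\frac{\mu_tg_j}{D}-\frac{\mu_sg_j^{(s)}}{D^{(s)}}\Big|\le a_{t-j}^{-1/2}\Big(\Delta_s+2|\mu_t|\min\{1,\Delta_s/D\}\Big).\tag{12}$$

We bound the last term without using $\epsilon$. Let $\ell$ be the latest odd time in $[t_0,t]$ at which $|g_\ell|\ge|\mu_\ell|$. By symmetry, each odd time has this property with conditional probability at least $1/2$. Hence $\ell=l$ has probability at most $\sqrt2\cdot2^{-(t-l)/2}$. The probability that no such time exists is at most $2^{-(t-t_0)/2}$.

If $\ell$ exists, then $|\mu_t|\le|g_\ell|+\Delta_\ell\le a_{t-\ell}^{-1/2}D+\Delta_\ell$, and so
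$$|\mu_t|\min\{1,\Delta_s/D\}\le a_{t-\ell}^{-1/2}\Delta_s+\Delta_\ell .$$
Otherwise the left side is at most $|\mu_{t_0}|+\Delta_{t_0}$. Since $\beta_2>1/2$, the series $\sum_k2^{-k/2}a_k^{-1/2}$ converges. Together with (11), this gives
$$\mathbb E_{t_0}\big[|\mu_t|\min\{1,\Delta_s/D\}\big]\le C(\Delta_s+\Lambda).$$
Substituting into (12) and using (11) again yields $\mathbb E_{t_0}|T_2|\le C\Lambda$.

***Bounding $T_3$:*** Since $|g_j|/D\le a_{t-j}^{-1/2}$, the bounds in (11) give
$$|T_3|\le Cq^{t-t_0}\big(|\mu_{t_0}|+\Delta_{t_0}\big)\le C\Lambda .$$

Finally, smoothness and Lemma A.1 imply
$$F(w_{t+1})\le F(w_t)-\alpha_t\nabla F(w_t)^\top u_t+\tfrac12Ld\,\Gamma^2\alpha_t^2 .$$
Insert the three bounds, summed over the coordinates, and sum over $t=t_0,\dots,T$. Since $\alpha_t\alpha_j\le\alpha_j^2$ for $j<t$, the terms containing $\Lambda$ add up to at most
$$C\alpha_{t_0}\|\nabla F(w_{t_0})\|_1+CLd^{3/2}\sum_{t=t_0}^T\alpha_t^2.\qquad\square$$

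**Proof of the rate:** Smoothness gives $\|\nabla F\|_2^2\le2L(F-F_{\inf})$. In particular,
$$\alpha_1\|\nabla F(w_1)\|_1\le F(w_1)-F_{\inf}+\tfrac12Ld\alpha_1^2\le M .$$
Apply Lemma A.5 with $t_0=1$ to every horizon up to $T$. This yields
$$\max_{t\le T}\mathbb E[F(w_t)-F_{\inf}]\le CM,\qquad\sum_{s<T,\ s\text{ odd}}\alpha_{s+1}\mathbb EQ_s\le CM .\tag{13}$$

The numbers $c_n-1/N$ sum to zero and have absolute value at most $1/N$. By the Cauchy–Schwarz inequality, $\|\mathcal G(w;c)-\nabla F(w)\|_2^2$ is at most the left side of Assumption 5.1(2). Hence, for every possible $c$,
$$\|\mathcal G(w;c)\|_2^2\le2\sigma^2+(4L+2\nu)(F(w)-F_{\inf}).\tag{14}$$
By (13) and (14), $\mathbb E\max_iR_{s,i}^2\le C(\epsilon+\sigma^2+(L+\nu)M)$ for $s<T$.

Since $\|\nabla F(w_s)\|_2^2\le Q_s\max_iR_{s,i}$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\|\nabla F(w_s)\|_2\big)^2\le C\sqrt{\epsilon+\sigma^2+(L+\nu)M}\;\mathbb EQ_s .$$
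The rate follows from (13) and $\sum_{s<T,\ s\text{ odd}}\alpha_{s+1}\ge\frac12\sum_{t=2}^T\alpha_t$.

**Proof of almost sure convergence:** Assume $\sum_t\alpha_t^2<\infty$. We first show that the loss stays bounded. Let $t_1=1$, and let $t_{k+1}$ be the first odd time with $\sum_{t_k\le t<t_{k+1}}\alpha_t\ge1$. This sum is at most $1+2\alpha_1$. Monotonicity gives $\alpha_{t_{k+1}}\le\sum_{t_k\le t<t_{k+1}}\alpha_t^2$, so $\sum_k\alpha_{t_k}<\infty$.

Put $Y_k=F(w_{t_k})-F_{\inf}$. Lemma A.5 and $\|\nabla F(w_{t_k})\|_1\le\sqrt{2dL}\,(1+Y_k)$ give
$$\mathbb E_{t_k}Y_{k+1}\le(1+\pi_k)Y_k+\pi_k$$
for a deterministic summable sequence $\pi_k\ge0$. A nonnegative adapted sequence with this property converges almost surely (Robbins & Siegmund, 1971).

Between $t_k$ and $t_{k+1}$, the iterate moves by at most $\Gamma\sqrt d\,(1+2\alpha_1)$. Smoothness therefore gives $\sup_tF(w_t)<\infty$ almost surely. By (14), also $\sup_{s,i}R_{s,i}<\infty$ almost surely.

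Let $G_t=\|\nabla F(w_t)\|_2$. Letting $T\to\infty$ in (13) now shows that $\sum_{s\text{ odd}}\alpha_{s+1}G_s^2<\infty$ almost surely. We have $|G_{t+1}-G_t|\le K\alpha_t$ with $K=L\Gamma\sqrt d$. Comparing the times $s+1$ and $s+2$ with $s$ gives $\sum_t\alpha_tG_t^2<\infty$. Thus
$$\sum_t|G_{t+1}^3-G_t^3|\le3K\sum_t\alpha_t(G_t+K\alpha_t)^2<\infty ,$$
and $G_t$ converges. Its limit is zero because $\sum_t\alpha_t=\infty$. $\square$
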